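\documentclass[10pt,reqno]{amsart}
\usepackage{amssymb,url}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\numberwithin{equation}{section}

\newcommand{\N}{\mathbb{N}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\prob}{\mathbb{P}_N}
\newcommand{\hprob}{\widehat{\mathbb{P}}_N}
\newcommand{\veff}{V_{\mathrm{eff}}}

\begin{document}

\title[Large deviations for the supports of Jacobi ensembles]{An elementary proof of the large deviation principle for the supports of Jacobi ensembles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of Ozeki's large deviation principle for the supports of Jacobi ensembles ($\beta=2$, with exponents asymptotically linear in the size). The lower bound comes from one test polynomial, and the upper bound from Cauchy's integral formula.
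\end{abstract}

\maketitle

\section{Introduction}

If $P$ and $Q$ are independent, unitarily invariant random projections, then the non-trivial eigenvalues of $PQP$ form a Jacobi ensemble. Its empirical measure obeys a large deviation principle in scale $1/N^2$ by Hiai--Petz \cite{Hiai-Petz}. Starting from that result, Ozeki \cite{Ozeki} obtained a large deviation principle in scale $1/N$ for the probability that some eigenvalue falls in a given set. His argument is the usual one for $\beta$-ensembles; see \cite[\S2.6.2]{AGZ}, \cite[Proposition 2.1]{Borot-Guionnet} and \cite[Theorem 4.8]{Guionnet}. One removes an eigenvalue, uses the concentration of the empirical measure of the others, and finds the asymptotics of a ratio of partition functions. Bloom's proof \cite{Bloom} for a fixed continuous potential is based on weighted polynomials and is the closest to ours, but it also goes through these three stages.

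The purpose of this note is to show that Ozeki's theorem needs none of them. The density of one eigenvalue is, up to normalization, the maximum of $p(x)^2w(x)/\int p^2w$ over polynomials $p$ of bounded degree, where $w$ is the Jacobi weight. We estimate this maximum directly. We use neither the large deviation principle nor even the law of large numbers for the eigenvalues, and we prove the few properties of the equilibrium measure that are required. Tail probabilities have been derived from the one-point density before, by means of its precise asymptotics; see \cite{EKS,BLO}, and \cite{Forrester,BCMS} for Jacobi ensembles. Those asymptotics are not needed here either.

\section{Jacobi ensemble}

We keep the setting of \cite{Ozeki}, with the conventions $0^0=1$ and $0\log 0=0$.

\begin{definition}\label{Jacobi}
Given $n=n(N)\in\N$ and $\kappa(N),\lambda(N)\in[0,\infty)$ for each $N\in\N$, put
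\[
w_N(x):=x^{\kappa(N)}(1-x)^{\lambda(N)},\qquad V_N(x):=-\frac{1}{2n}\log w_N(x).
\]
The Jacobi ensemble $\prob$ is the probability measure on $[0,1]^n$ with density proportional to
\[
\prod_{i=1}^n w_N(x_i)\prod_{1\le i<j\le n}(x_i-x_j)^2 .
\]
\end{definition}

\begin{remark}
This is \cite[Definition 2.1]{Ozeki}. The exponent of the Vandermonde factor is $2$ for every choice of the parameters, and Lemma \ref{one-point} depends on that. We make no claim about other exponents $\beta$.
\end{remark}

Our standing assumption is that, as $N\to\infty$,
\begin{equation}\label{assumption}
n/N\to\rho\in(0,\infty),\qquad \kappa(N)/N\to\kappa\in[0,\infty),\qquad \lambda(N)/N\to\lambda\in[0,\infty).
\end{equation}
Then $V_N$ converges pointwise on $(0,1)$ to
\[
V(x):=-\frac{\kappa}{2\rho}\log x-\frac{\lambda}{2\rho}\log(1-x),
\]
which is a continuous map from $[0,1]$ to $[0,\infty]$. Comparing coefficients, we also see that for each $\varepsilon\in(0,1)$,
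\begin{equation}\label{comparison}
V_N\ge(1-\varepsilon)V\quad\text{on $[0,1]$ for all large $N$.}
\end{equation}

The following part of \cite[Proposition 2.1]{Hiai-Petz} serves only to define the rate function. Here $B=B(\kappa/\rho,\lambda/\rho)$ is the real constant given there; its value plays no role.

\begin{proposition}\label{minimizer}
On the probability measures on $[0,1]$, the functional
\[
I(\mu):=\rho^2\Big(-\iint\log|x-y|\,d\mu(x)\,d\mu(y)+2\int V\,d\mu+B\Big)
\]
has a unique minimizer $\mu_0$, and $I(\mu_0)=0$.
\end{proposition}

\section{Main result}

The effective potential is the function $\veff:=V-L-D$ on $[0,1]$, where
\[
L(z):=\int\log|z-y|\,d\mu_0(y)\quad(z\in\C),\qquad D:=\int(V-L)\,d\mu_0 .
\]
Note that $L\le0\le V$ on $[0,1]$. Since $I(\mu_0)=0$, the constant $D$ is finite and equals $-B-\int V\,d\mu_0$, which is how it is written in \cite{Ozeki}.

We prepare two classical lemmas and include their proofs. The first is the Euler--Lagrange condition for $\mu_0$ (compare \cite[Theorem I.1.3]{Saff-Totik}). Let $[a,b]$ be the smallest interval containing $\mathrm{supp}(\mu_0)$.

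\begin{lemma}\label{potential}
$\veff$ is a continuous map from $[0,1]$ to $[0,\infty]$, and it vanishes on $[a,b]$.
\end{lemma}

\begin{proof}
With $\tau:=\mu_0+\frac{\kappa}{2\rho}\delta_0+\frac{\lambda}{2\rho}\delta_1$ we have
\begin{equation}\label{tau}
\veff(x)+D=-\int\log|x-y|\,d\tau(y),
\end{equation}
so $\veff$ is lower semicontinuous by Fatou's lemma. Let $\nu_J$ be the uniform distribution on an interval $J\subset[0,1]$, and put $\ell_J(y):=-\int\log|u-y|\,d\nu_J(u)$. This function is largest at the midpoint of $J$, so $0\le\ell_J\le1-\log(|J|/2)$ on $[0,1]$. Hence $I((1-t)\mu_0+t\nu_J)$ is a polynomial in $t\in[0,1]$ with finite coefficients. Its derivative at $t=0$ is $2\rho^2\int\veff\,d\nu_J$, and the minimality of $\mu_0$ gives
\[
\int\ell_J\,d\tau-D=\int\veff\,d\nu_J\ge0 .
\]
Suppose that $\veff(x)<\infty$, so that $\tau(\{x\})=0$, and let $J\ni x$ shrink to $x$. Then $\ell_J(y)\to-\log|x-y|$ for $y\ne x$. Moreover $\ell_J(y)\le3-\log|x-y|$: use the above bound on $\ell_J$ if $|x-y|<2|J|$, and $|u-y|\ge|x-y|/2$ for $u\in J$ otherwise. Dominated convergence yields $\veff(x)\ge0$.

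As $\int\veff\,d\mu_0=0$, the function $\veff$ vanishes $\mu_0$-almost everywhere, and hence on $\mathrm{supp}(\mu_0)$ by lower semicontinuity. By \eqref{tau} it is convex on the closure of each component of $[a,b]\setminus\mathrm{supp}(\mu_0)$, so it vanishes there too. In particular $L(a)$ and $L(b)$ are finite. By dominated convergence $L$, and therefore $\veff$, is continuous on $[0,a]$ and on $[b,1]$.
\end{proof}

The second lemma is the Gaudin--Mehta formula \cite{Mehta} combined with the extremal property of the Christoffel function. For a Borel set $X\subset[0,1]$ let
\[
\hprob(X):=\prob\big(x_i\in X\text{ for some }i\big).
\]
Write $\|p\|_N^2:=\int_0^1p(u)^2w_N(u)\,du$ and
\[
R_N(x):=\max_{p}\frac{p(x)^2\,w_N(x)}{\|p\|_N^2},
\]
where $p$ runs over the non-zero real polynomials of degree less than $n$.

\begin{lemma}\label{one-point}
For every Borel set $X\subset[0,1]$,
\[
\frac1n\int_XR_N(x)\,dx\le\hprob(X)\le\int_XR_N(x)\,dx .
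\]
\end{lemma}

\begin{proof}
Let $\varphi_1,\dots,\varphi_n$ be the orthonormal polynomials for $\|\cdot\|_N$ of degrees $0,\dots,n-1$. The Cauchy--Schwarz inequality and its equality case give $R_N=w_N\sum_j\varphi_j^2$. The density of $\prob$ is proportional to $\det[\varphi_j(x_i)]^2\prod_iw_N(x_i)$. Expand the squared determinant as a sum over pairs of permutations and integrate out $x_2,\dots,x_n$. Only pairs of equal permutations survive, so $x_1$ has density $R_N/n$. Finally, $\prob(x_1\in X)\le\hprob(X)\le n\,\prob(x_1\in X)$ by symmetry.
\end{proof}

We can now prove the theorem of \cite{Ozeki}.

\begin{theorem}\label{main}
Under \eqref{assumption}, the sequence $\hprob$ obeys the large deviation principle in scale $1/N$, and its rate function $2\rho\veff$ is good. Explicitly, if $O$ is open and $F$ is closed in $[0,1]$, then
\begin{align}
\liminf_{N\to\infty}\frac1N\log\hprob(O)&\ge-2\rho\inf_{x\in O}\veff(x),\label{lower}\\
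\limsup_{N\to\infty}\frac1N\log\hprob(F)&\le-2\rho\inf_{x\in F}\veff(x).\label{upper}
\end{align}
\end{theorem}

By Lemma \ref{one-point}, the task is to compare $R_N$ with $e^{-2n\veff}$. For a fixed potential, such $n$-th root asymptotics are known in weighted potential theory, where they are deduced from a Bernstein--Markov inequality (see \cite{Levenberg}). The argument below is direct, but it borrows two ideas from that subject. The bound on the test polynomial in Step 2 is of the same kind as \cite[Lemma 2.1]{Bloom}. The inequality \eqref{Cauchy} in Step 3 is an integral form of the weighted Bernstein--Walsh inequality \cite[Theorem III.2.1]{Saff-Totik}, of the kind used for restricted range inequalities in \cite[Chapter 4]{Levin-Lubinsky}.

\begin{proof}
There is one step for each assertion.

\medskip\noindent
\underline{Step 1. The rate function:}
By Lemma \ref{potential}, $\veff$ is non-negative and its sublevel sets are closed in $[0,1]$, hence compact.

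\bigskip\noindent
\underline{Step 2. The lower bound:}
Fix $x\in(0,1)$ with $\veff(x)<\infty$. We claim that
\begin{equation}\label{pointwise}
\liminf_{N\to\infty}\frac1{2n}\log R_N(x)\ge-\veff(x).
\end{equation}
Choose points $t_1,t_2,\dots$ of $[0,1]$ such that, as $k\to\infty$,
\[
\frac1k\sum_{i=1}^k\delta_{t_i}\to\mu_0\ \text{ weakly},\qquad \frac1k\sum_{i=1}^k\log|x-t_i|\to L(x).
\]
Almost every sequence of independent samples from $\mu_0$ will do, by the strong law of large numbers. Our test polynomial is $p_N(u):=\prod_{i=1}^{n-1}(u-t_i)$. Put
\[
g_N(u):=\frac1{2n}\log\big(p_N(u)^2w_N(u)\big)=\frac1n\sum_{i=1}^{n-1}\log|u-t_i|-V_N(u),
\]
and let $u_N$ be a point of $[0,1]$ where $p_N^2w_N$ is largest. Then
\[
\frac1{2n}\log R_N(x)\ge g_N(x)-g_N(u_N),\qquad g_N(x)\to-\veff(x)-D .
\]
So it suffices to show that $\limsup_Ng_N(u_N)\le-D$. Pass to a subsequence along which this upper limit is attained and $u_N$ converges to some $u\in[0,1]$. For $\varepsilon\in(0,1)$ and large $N$ we have $|u_N-t_i|\le|u-t_i|+\varepsilon$ for all $i$. Together with \eqref{comparison} this gives
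\[
\limsup_{N\to\infty}g_N(u_N)\le\int\log\big(|u-y|+\varepsilon\big)\,d\mu_0(y)-(1-\varepsilon)V(u).
\]
As $\varepsilon\downarrow0$ the right-hand side decreases to $L(u)-V(u)$, which is at most $-D$ by Lemma \ref{potential}. This proves \eqref{pointwise}.

Now let $c>\inf_O\veff$ be real; if there is no such $c$, then \eqref{lower} is trivial. By continuity, $\{x\in O\cap(0,1):\veff(x)<c\}$ is a non-empty open set. On it $e^{2nc}R_N\to\infty$ pointwise by \eqref{pointwise}, so $e^{2nc}\int_OR_N\,dx\to\infty$ by Fatou's lemma. Lemma \ref{one-point} now gives $\hprob(O)\ge e^{-2nc}/n$ for large $N$, and \eqref{lower} follows.

\bigskip\noindent
\underline{Step 3. The upper bound:}
If $F$ is empty or meets $[a,b]$, then \eqref{upper} is trivial. Otherwise let $\delta>0$ be the distance from $F$ to $[a,b]$. We claim that for every $k\in\N$ and every polynomial $q$ of degree less than $k$,
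\begin{equation}\label{Cauchy}
|q(x)|\le\frac{e^{k(L(x)+D)}}{\pi\delta}\int_a^b|q(u)|\,e^{-kV(u)}\,du\qquad(x\in F).
\end{equation}
With the principal branch of the logarithm, the function
\[
G(z):=(z-a)\exp\int\log\frac{z-y}{z-a}\,d\mu_0(y)
\]
is holomorphic and zero-free on $\C\setminus[a,b]$. It satisfies $|G|=e^L$, and $G(z)/z\to1$ as $z\to\infty$. Thus $f:=q/G^k$ is holomorphic off $[a,b]$ and vanishes at infinity. Let $\Gamma_r$ be the curve of points at distance $r\in(0,\delta)$ from $[a,b]$. Cauchy's formula for its exterior gives
\[
|f(x)|\le\frac1{2\pi(\delta-r)}\int_{\Gamma_r}|q(z)|\,e^{-kL(z)}\,|dz| .
\]
If $u$ is the point of $[a,b]$ nearest to $z$, then $|z-y|\ge|u-y|$ for all $y\in[a,b]$, so $L(z)\ge L(u)=V(u)-D$ by Lemma \ref{potential}. Insert this bound and let $r\downarrow0$. The integrand stays bounded, so the two half circles of $\Gamma_r$ contribute nothing, and each straight side contributes $e^{kD}\int_a^b|q|e^{-kV}du$. This proves \eqref{Cauchy}.

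It remains to replace $e^{-2nV}$ by $w_N$. Let $m=m(N)$ be the least non-negative integer with $2m\ge\kappa(N)-n\kappa/\rho$ and $2m\ge\lambda(N)-n\lambda/\rho$. Then $m=o(N)$ by \eqref{assumption}. Put $h(u):=(u-a)(b-u)$. On $F$ we have $|h|\ge\delta^2$, while on $[a,b]$ we have $0\le h(u)\le u(1-u)$ and hence $h^{m}e^{-nV}\le\sqrt{w_N}$. Given a real polynomial $p$ of degree less than $n$, apply \eqref{Cauchy} to $q=ph^m$ and $k=n+2m$. Since $V\ge0$, the integral there is at most $\int_0^1|p|\sqrt{w_N}\,du\le\|p\|_N$. Since $L\le0$ on $F$, we obtain
\[
R_N(x)\le\delta^{-4m-2}\,e^{4mD}\,e^{-2n(V_N(x)-L(x)-D)}\qquad(x\in F).
\]
The factor $\delta^{-4m-2}e^{4mD}$ is $e^{o(N)}$. For $\varepsilon\in(0,1)$ and large $N$, \eqref{comparison} and $L\le0$ give $V_N-L-D\ge(1-\varepsilon)\veff-\varepsilon D$. Therefore, by Lemma \ref{one-point},
\[
\limsup_{N\to\infty}\frac1N\log\hprob(F)\le-2\rho\Big((1-\varepsilon)\inf_{x\in F}\veff(x)-\varepsilon D\Big).
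\]
Letting $\varepsilon\downarrow0$ proves \eqref{upper}.
\end{proof}

\end{document}
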